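# Near-Optimal Iterative Randomized Sketching for Inexact Sequential Quadratic Programming via Multiscale Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how many random sketches are needed to solve the Newton systems of sequential quadratic programming (SQP). We propose a sketch-and-project solver that carries logarithmically many momentum vectors. For every sketching distribution, its complexity bound is at most a logarithmic factor above that of Nesterov-accelerated sketch-and-project, and it can be smaller by nearly the square root of the dimension. With Gaussian sketches, the cost is governed by the sum of the tail singular values of the Newton matrix, where earlier bounds involve the sum of their squares. We then prove a nearly matching lower bound for each singular value profile. For sufficiently wide sketches, it holds against all adaptive randomized algorithms built on sketch-and-project steps, even with unlimited memory. Finally, we bound the total number of sketches drawn by the resulting SQP method, both globally and near a solution.

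## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t. } c(x)=0, \tag{1.1}$$

with $m$ equality constraints and Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Each SQP iteration solves a symmetric Newton system $\Gamma u=b$ of order $N=n+m$. Inexact variants [2] apply an iterative solver and stop it early.

Hong, Na and Kolar [11] (see also [12]) took this solver to be sketch-and-project [10]. Each inner step draws a random $S\in\mathbb R^{N\times d}$ and projects the current guess onto the solutions of $S^T\Gamma u=S^Tb$. Using the merit function

$$\mathcal L_\eta=\mathcal L+\frac{\eta_1}{2}\|c\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L\|^2, \tag{1.2}$$

they proved almost sure global convergence and a local linear rate. That rate counts outer iterations. We ask how many inner steps are needed.

An inner step multiplies the error by $I-M$, where $M$ is a random orthogonal projection. Let $\bar M=\mathbb EM$ and $\mu=\lambda_{\min}(\bar M)$, and let $\nu_\theta$ be the least number such that

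$$\mathbb E[M\bar M^{-\theta}M]\preceq\nu_\theta\bar M.$$

The solver of [11] needs about $1/\mu$ steps per digit of accuracy. Nesterov acceleration reduces this to $\sqrt{\nu_1/\mu}$ [9, 19], which extends the accelerated Kaczmarz method [1, 15, 16] and underlies recent block methods [5, 6]. However, $\nu_1$ can be blind to the spectrum. For uniform Kaczmarz sampling it equals $N$ for every invertible matrix.

In this paper, we replace $\sqrt{\nu_1/\mu}$ by

$$\chi=\nu_{1/2}/\sqrt\mu .$$

Since $\mathbb E\|Mu\|^2=u^T\bar Mu$, the Cauchy–Schwarz inequality gives $\nu_{1/2}\le\sqrt{\nu_1}$. Hence $\chi\le\sqrt{\nu_1/\mu}\le1/\mu$. We prove three results.

First, $O(\chi\log2\chi)$ steps per digit suffice for every sketching distribution. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $\Gamma$. For Gaussian vector sketches, the plain, accelerated and new bounds are, up to logarithms,

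$$\frac{\sum_j\sigma_j^2}{\sigma_N^2},\qquad \frac{(N\sum_j\sigma_j^2)^{1/2}}{\sigma_N},\qquad \frac{\sum_j\sigma_j}{\sigma_N}.$$

When $\sigma_j\propto1/j$, these are of order $N^2$, $N^{3/2}$ and $N\log N$.

Second, the new dependence on the spectrum is essentially the best possible for Gaussian sketches. The lower bound holds profile by profile, within the parameter range stated in Theorem 2.

Third, an SQP method using this solver converges globally, and asymptotically draws $O(\chi\log(2\chi)\log(1/\epsilon))$ sketches in total to reach accuracy $\epsilon$.

Several ideas come from earlier work. Our recurrence is a weighted form of aggregated momentum [17]. The idea of damping each frequency in proportion to itself comes from Yarotsky [22]. That work uses transfer functions to study long-memory stochastic gradient methods, for power-law spectra and a model of the noise covariance. A related spectral-sum bound is stated in [23] for Gaussian random search on convex quadratics. Dereziński and Sidford [8] obtain running times for dense systems in terms of generalized means of the singular values, by building and storing a chain of preconditioners. Our solver works with a prescribed sketching distribution and discards each sketch after one use.

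Lower bounds are known for exact matrix-vector products [3, 4, 18] and for adversarially chosen finite sums [21]. From the former we borrow random rotations and Chebyshev nodes of high multiplicity. Our additional step is to show that a sketch is worth only a small fraction of a polynomial degree.

## 2. Method

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A^2=u^TAu$, and $a\wedge b=\min\{a,b\}$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

At $z_k=(x_k,\lambda_k)$, let $G_k$ be the constraint Jacobian and $B_k$ a symmetric approximation of $H_k=\nabla_x^2\mathcal L(z_k)$. The Newton system is

$$\Gamma_ku=-\nabla\mathcal L_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}. \tag{2.1}$$

We abbreviate it as $\Gamma u=b$ and denote its solution by $u^\star$. Given a sketch $S$, a relaxation factor $\omega=\omega(S)>0$ and a regularization $t\ge0$, define

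$$g(u)=\omega\,\Gamma S(S^T\Gamma^2S+tI)^\dagger S^T(\Gamma u-b)=M(u-u^\star). \tag{2.2}$$

Here $M=\omega\Gamma S(S^T\Gamma^2S+tI)^\dagger S^T\Gamma$. The update of [11] is $u\leftarrow u-g(u)$ with $\omega=1$ and $t=0$.

Like Nesterov's method, our solver takes two parameters. They are any $\mu,\nu>0$ such that

$$\bar M\succeq\mu I,\qquad \mathbb E[M\bar M^{-1/2}M]\preceq\nu\bar M. \tag{2.3}$$

We put $\chi=\nu/\sqrt\mu$. Jensen's inequality gives $\|\bar M\|\le\nu^2$, so $\chi\ge1$. Let $L$ be the least positive integer with $2^L\ge226L\chi$, and set

$$\gamma=(226L\nu)^{-2},\qquad T=56\cdot2^L=O(\chi\log2\chi). \tag{2.4}$$

Starting from $u_0$ and $v_0^0=\dots=v_0^L=0$, we draw a fresh sketch at each step and iterate

$$\begin{aligned}
v^l_{j+1}&=(1-2^{-l})v^l_j+g(u_j),\qquad l=0,\dots,L,\\
u_{j+1}&=u_j-\gamma\Big(v^L_{j+1}+\frac1L\sum_{l<L}v^l_{j+1}\Big).
\end{aligned}\tag{2.5}$$

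An *epoch* performs $T$ steps and returns $T^{-1}\sum_{j<T}u_j$. The slowest momentum $v^L$ provides the acceleration. The others damp the faster modes before sketching noise can accumulate in them.

The outer iteration follows [11], with a simpler accuracy test.

**Step Acceptance Condition.** Given $\eta_1,\eta_2,\delta>0$, a direction $u$ is accepted if

$$\|\Gamma_ku+\nabla\mathcal L_k\|\le(\delta\wedge\|\nabla\mathcal L_k\|)\,\|\nabla\mathcal L_k\| \tag{2.6}$$

and

$$\nabla\mathcal L_\eta(z_k)^Tu\le-\frac{\eta_2}{2}\|\nabla\mathcal L_k\|^2. \tag{2.7}$$

We run epochs until (2.6) holds. If (2.7) then fails, we set

$$\eta_1\leftarrow4\eta_1,\qquad\eta_2\leftarrow\eta_2/2,\qquad\delta\leftarrow\delta/16, \tag{2.8}$$

and continue. Once $u$ is accepted, $z_{k+1}=z_k+\alpha_ku$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ satisfying

$$\mathcal L_\eta(z_k+\alpha_ku)\le\mathcal L_\eta(z_k)+\beta\alpha_k\nabla\mathcal L_\eta(z_k)^Tu \tag{2.9}$$

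for a fixed $\beta\in(0,1/2)$. Appendix C summarizes the method.

## 3. Convergence Analysis

We begin with a single Newton system.

**Assumption 1** *Given the past, the matrices $M$ used on a Newton system are i.i.d., satisfy $\mathbb E\|M\|^2<\infty$, and obey (2.3).*

For $\omega=1$, suitable $\mu$ and $\nu$ exist exactly when $\mathbb P(S^Tu\ne0)>0$ for all $u\ne0$. This is the assumption on sketches in [11].

**Theorem 1 (Complexity of the inner solver)** *Under Assumption 1, the output $u^{(i)}$ of $i$ consecutive epochs satisfies*

$$\mathbb E\|u^{(i)}-u^\star\|_{\bar M}^2\le4^{-i}\|u^{(0)}-u^\star\|_{\bar M}^2 .$$

*In particular, if $u^{(0)}=0$ and $\kappa=\sigma_1/\sigma_N$, then*

$$\mathbb E\|\Gamma u^{(i)}-b\|^2\le4^{-i}\chi^2\kappa^2\|b\|^2. \tag{3.1}$$

*An epoch uses $O(\chi\log2\chi)$ sketches and keeps $O(\log2\chi)$ vectors between steps.*

Next we turn to lower bounds. A *profile* is a sequence $s_1\ge\dots\ge s_N\ge2$. Let $\mathcal C(s)$ be the class of Newton systems of order $N$ that come from equality-constrained convex quadratic programs and satisfy $1\le\sigma_j\le s_j$ for all $j$.

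A *sketching solver of width $d$* is any measurable randomized procedure that is given $b$, $n$, $m$ and $s$, and accesses $\Gamma$ through calls. In a call it chooses $u$ and $t\ge0$. A fresh standard Gaussian $S\in\mathbb R^{N\times d}$ is drawn, and the solver receives $g(u)$ with $\omega=1$, together with $\|\Gamma u-b\|$. Its memory and computation are unrestricted. The sketch itself is not returned, because a solver that stored the sketched equations would finish after $\lceil N/d\rceil$ calls.

When $d=1$, the vector $g(u)$ already reveals an equation. In that case we consider *linear recurrences*

$$u_j=\sum_{i<j}h_{ji}\,\Gamma S_iS_i^T(\Gamma u_i-b), \tag{3.2}$$

with arbitrary deterministic scalars $h_{ji}$ that may depend on $s$.

**Theorem 2 (Lower bound)** *There is an absolute constant $C_0$ with the following property. Let $s$ be a profile, $N\ge C_0d$ and $0<\epsilon\le10^{-3}$. With $K_j$ as specified below, suppose $K_N\ge2$ and put*

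$$Q=\frac{\log(1/\epsilon)}{C_0\,d}\;\max_{j\ge C_0d}\,jK_j .$$

*(a) Let $K_j=s_j\wedge\dfrac{\sqrt{d/\log N}}{C_0\log(1/\epsilon)}$. For every sketching solver of width $d$ that makes at most $Q$ calls, there is a system in $\mathcal C(s)$ on which its output satisfies $\|\Gamma\hat u-b\|\ge\epsilon\|b\|$ with probability at least $3/4$.*

*(b) Let $d=1$ and $K_j=s_j\wedge\dfrac{j}{\log(1/\epsilon)}$. For every recurrence (3.2) with at most $Q$ steps, there is a system in $\mathcal C(s)$ on which its last iterate satisfies $\mathbb E\|\Gamma\hat u-b\|^2\ge\frac34\epsilon^2\|b\|^2$.*

Suppose that $K_j=s_j$ for all $j\ge C_0d$. Then the lower bound per digit is at least of order

$$\frac{1}{d\log(N/d)}\sum_{j\ge C_0d}s_j .$$

Theorem 1 and Proposition 4 below give an upper bound per digit of order $\bar s\log2\bar s$, where $\bar s=d^{-1}\sum_{j>d/4}s_j$. The two bounds differ by logarithms and by the constant in the cutoff index. That constant is immaterial for profiles with $s_j\le Cs_{2j}$, such as power laws.

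Finally, we return to Problem (1.1), under the standing assumptions of [12].

**Assumption 2** *The functions $f$ and $c$ have locally Lipschitz second derivatives, and the iterates $z_k$ stay in a fixed compact set. There are constants $\xi_0,\Upsilon>0$ such that $G_kG_k^T\succeq\xi_0I$, $\|B_k\|\le\Upsilon$, and $v^TB_kv\ge\xi_0\|v\|^2$ for all $v\in\ker G_k$.*

Let $\chi_k$ be the value of $\chi$ at iteration $k$. For $\epsilon\in(0,1)$, let $W(\epsilon)$ be the number of sketches drawn before $\|\nabla\mathcal L_k\|\le\epsilon$ first holds.

**Theorem 3 (Total number of sketches)** *Suppose Assumptions 1 and 2 hold, with $\chi_k\le\bar\chi$ for all $k$. Then $\nabla\mathcal L_k\to0$ almost surely, and*

$$\mathbb EW(\epsilon)=O\big(\bar\chi\log(2\bar\chi)\,\epsilon^{-2}\log(2\bar\chi/\epsilon)\big),$$

*with a constant independent of the sketching distribution. Almost surely on the event that $B_k=H_k$ for all large $k$, eventually $\alpha_k=1$ and $\|\nabla\mathcal L_{k+1}\|=O(\|\nabla\mathcal L_k\|^2)$. On this event, with $\chi_\infty=\limsup_k\chi_k$,*

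$$\limsup_{\epsilon\to0}\frac{W(\epsilon)}{\log(1/\epsilon)}\le C\chi_\infty\log(2\chi_\infty).$$

The supporting lemmas are stated in Appendix A, and all proofs are in Appendix B.

## 4. Examples

We evaluate $\chi$ for the two sketches tested in [11] and for Gaussian blocks. Let $|\Gamma|=(\Gamma^2)^{1/2}$, let $\|\Gamma\|_*=\sum_j\sigma_j$, and let $a_i$ be the $i$-th column of $\Gamma$.

**Proposition 4** *Condition (2.3) holds with the following parameters.*

*(a) Gaussian vector. If $S\sim\mathcal N(0,I)$, $t=0$ and $\omega=\|\Gamma S\|^2$, then $\mu=\sigma_N^2$ and $\nu=3\|\Gamma\|_*$.*

*(b) Kaczmarz. If $S$ is the $i$-th coordinate vector with probability $\pi_i>0$, $t=0$ and $\omega=\|a_i\|^2/\pi_i$, then $\mu=\sigma_N^2$ and $\nu=\max_i|\Gamma|_{ii}/\pi_i$. For $\pi_i\propto|\Gamma|_{ii}$ this gives $\nu=\|\Gamma\|_*$.*

*(c) Gaussian block. Let $d\le N$ be a multiple of 4 and $\bar s\ge d^{-1}\sum_{j>d/4}\sigma_j$. If $S$ is standard Gaussian, $\omega=1$ and $t=4d\bar s^2$, then $\mu=\sigma_N^2/(72\bar s^2)$ and $\nu=400$.*

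Table 1 compares the resulting bounds with earlier ones.

**Table 1:** Steps per digit when $\sigma_N=1$, omitting constants and logarithms.

| Sketch | Plain [7, 10] | Accelerated [1, 6, 13] | This paper |
|---|---|---|---|
| Gaussian vector | $\sum_j\sigma_j^2$ | $(N\sum_j\sigma_j^2)^{1/2}$ | $\sum_j\sigma_j$ |
| Kaczmarz | $\sum_j\sigma_j^2$ | $\sum_i\lVert a_i\rVert$ | $\sum_j\sigma_j$ |
| Block of width $d$ | $\frac1d\sum_{j\gtrsim d}\sigma_j^2$ | $\frac1d(N\sum_{j\gtrsim d}\sigma_j^2)^{1/2}$ | $\frac1d\sum_{j\gtrsim d}\sigma_j$ |

The Kaczmarz entry requires the diagonal of $|\Gamma|$ up to a constant factor. Without it, sampling by row norms still recovers the bound of [1], since $|\Gamma|_{ii}\le\|a_i\|$.

The gain also occurs with uniform sampling. Let $n=m$ be a power of two and $B=0$, and let $G=U\operatorname{diag}(m/j)U^T$, where $U$ is a normalized Hadamard matrix. All rows of $\Gamma$ have the same norm, and $|\Gamma|$ has constant diagonal. Rescaling $M$ does not change $\chi$, so ordinary uniform Kaczmarz projections have

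$$1/\mu\asymp N^2,\qquad\sqrt{\nu_1/\mu}\asymp N^{3/2},\qquad\chi\asymp N\log N.$$

Our solver therefore gains a digit after reading $O(N\log^2N)$ rows.

We have not optimized constants or run numerical experiments. We do not know whether the logarithmic gap can be closed, and Theorem 2 concerns Gaussian sketches only.

## Appendix A.

For a function $F$ analytic on the closed unit disc, let $\|F\|_2^2$ be the mean of $|F|^2$ over the unit circle. It equals the sum of the squared moduli of the Taylor coefficients of $F$.

**Lemma 5 (Response of one mode)** *Let $\beta_l=1-2^{-l}$, $w_L=1$, and $w_l=1/L$ for $0\le l<L$. For $4^{-L}\le a\le1/8$, put*

$$R(\zeta)=\sum_{l=0}^L\frac{w_l\zeta}{1-\beta_l\zeta},\qquad D(\zeta)=1-\zeta+aR(\zeta).$$

*Then $D$ has no zero in the closed unit disc, and*

$$\|1/D\|_2^2\le7\cdot2^L,\qquad\|aR/D\|_2^2\le113L\sqrt a .$$

We now construct the hard systems. Let $C_1$ be a sufficiently large absolute constant. The constants $C$ below do not depend on it. Fix $K\ge2$ and positive integers $p,J,N,d$ with

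$$d\ge C_1p^2\log N,\qquad J\ge C_1d,\qquad2J\le N\le2JK^2. \tag{A.1}$$

Let $K^2=\tau_0>\dots>\tau_p=1$ be the extremal points of the degree-$p$ Chebyshev polynomial of $[1,K^2]$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. The $\ell_i$ are nonzero and alternate in sign. Hence $\Theta=\sum_i|\ell_i|$ is the modulus of that Chebyshev polynomial at $0$, and

$$\Theta\le\Big(\frac{K+1}{K-1}\Big)^p\le e^{3p/K}. \tag{A.2}$$

Let $\Sigma$ be a positive diagonal $J\times J$ matrix whose square has eigenvalues $\tau_0,\dots,\tau_p$. We require its eigenspaces to satisfy $\dim E_0\ge J/2$ and $\dim E_i\ge J/(4p)$. Write $\Pi_i$ for the projection onto $E_i$. Identify $\mathbb R^J$ with the first block of $\mathbb R^N=\mathbb R^J\times\mathbb R^{N-2J}\times\mathbb R^J$, and set

$$\Gamma_0=\begin{pmatrix}0&0&\Sigma\\0&I&0\\\Sigma&0&0\end{pmatrix},\qquad\Lambda=\Gamma_0^2 .$$

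Choose any $u^\star\in\mathbb R^J$ with $\|\Pi_iu^\star\|_\Lambda^2=|\ell_i|/\Theta$ for all $i$, and let $b=\Gamma_0u^\star$. Then $\|b\|=1$.

For an orthogonal map $V$ of $\mathbb R^J$, extended by the identity, put $\Gamma_V=V\Gamma_0V^T$. The system $\Gamma_Vu=b$ has solution $Vu^\star$. It is the Newton system at the origin for minimizing $\frac12\|x''\|^2$ over $(x',x'')$ subject to $\Sigma V^Tx'=\Sigma u^\star$.

**Lemma 6 (One Gaussian step)** *Fix $e\in\mathbb R^N$ and $t\ge0$. Let $A\in\mathbb R^{N\times d}$ have i.i.d. $\mathcal N(0,\Lambda)$ columns, and put*

$$X=A^TA+tI,\quad y=AX^{-1}A^Te,\quad\psi(\zeta)=\frac{\zeta\operatorname{tr}X^{-1}}{1+\zeta\operatorname{tr}X^{-1}},\quad\bar t=t+JK^2 .$$

*Fix a unit vector $v\in E_i$ and a subspace $\mathcal I\subset E_i$ orthogonal to $e$, with $\dim\mathcal I\ge\frac12\dim E_i$. With probability at least $1-N^{-3}$,*

$$\|X^{-1}\|\le C/\bar t,\qquad\|A^Te\|^2\le2d\|e\|_\Lambda^2, \tag{A.3}$$

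$$\|\Pi_{\mathcal I}y\|^2\ge C^{-1}(\dim E_i)\,\tau_id\|e\|_\Lambda^2/\bar t^{\,2}, \tag{A.4}$$

$$\big(v^T(y-\psi(\Lambda)e)\big)^2\le C(\log N)\,\tau_id\|e\|_\Lambda^2/\bar t^{\,2}. \tag{A.5}$$

**Lemma 7 (Hard Newton systems)** *Let $V$ be Haar distributed. If a sketching solver of width $d$ makes at most $Jp/(C_1d)$ calls, then $\|\Gamma_V\hat u-b\|\ge\frac14e^{-3p/K}$ with probability at least $3/4$.*

The last lemma adapts [11, Lemmas 10–12] to our acceptance test.

**Lemma 8 (Outer iteration)** *Under Assumption 2, the number of updates (2.8), the sum $\sum_k\|\nabla\mathcal L_k\|^2$, and the condition numbers of the $\Gamma_k$ are bounded by deterministic constants that do not depend on the inner solver.*

## Appendix B. Proofs of Lemmas and Theorems

### B.1. Proof of Lemma 5

We have $D(0)=1$ and $D(1)>0$. At any other point of the closed disc,

$$D(\zeta)=(1-\zeta)\Big(1+a\sum_l\frac{w_l}{q_l}\Big),\qquad q_l=\frac{(1-\zeta)(1-\beta_l\zeta)}{\zeta}=\frac1\zeta+\beta_l\zeta-1-\beta_l .$$

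If $\zeta$ is not real, the numbers $\operatorname{Im}q_l=(\beta_l-|\zeta|^{-2})\operatorname{Im}\zeta$ are nonzero and have the same sign, so the sum is not real. If $0<\zeta<1$, every $q_l$ is positive. If $-1\le\zeta<0$, then $q_l\le-2$. Since $\sum_lw_l=2$, the second factor is then at least $1-a$. Thus $D$ has no zero.

Now let $|\zeta|=1$ and $x=|1-\zeta|$. Then

$$x^2/4\le|1-\beta_l\zeta|^2=4^{-l}+\beta_lx^2\le4^{-l}+x^2,$$

so $|R|\le4/x$. The number $(1+\bar\zeta)(1-\zeta)$ is purely imaginary, and a direct computation gives

$$\operatorname{Re}\frac{1+\zeta}{D(\zeta)}=\frac{\Phi(\zeta)}{|D(\zeta)|^2},\qquad\Phi(\zeta)=a\Big(2-\frac{x^2}2\Big)\sum_l\frac{w_l2^{-l}}{|1-\beta_l\zeta|^2}\ge0 .$$

By the mean value property, the mean of $\Phi/|D|^2$ over the circle is $1$.

Consider the arc where $x^2\le8a\le1$. The term $l=L$ gives $\Phi\ge2^{-L}/6$. There is also an $l<L$ with $\sqrt a<2^{-l}\le2\sqrt a$, and its term gives $\Phi\ge\sqrt a/(6L)$. This arc therefore contributes at most $6(2^L\wedge L/\sqrt a)$ to $\|1/D\|_2^2$.

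On the remaining arc, $|D|\ge x-4a/x\ge x/2$. With $\sin(\theta_0/2)=\sqrt{2a}$, its contribution is at most

$$\frac1\pi\int_{\theta_0}^\pi\frac{d\theta}{\sin^2(\theta/2)}\le\frac{2}{\pi\sqrt{2a}}\le\frac1{\sqrt a}.$$

Hence $\|1/D\|_2^2\le7(2^L\wedge L/\sqrt a)$.

If $x\ge\sqrt a$, then $|aR/D|^2\le16a/|D|^2$. If $x<\sqrt a$, then

$$|aR/D|^2=|1-(1-\zeta)/D|^2\le2+2a/|D|^2,$$

and this arc has normalized length at most $\sqrt a/2$. Therefore $\|aR/D\|_2^2\le\sqrt a+16a\cdot7L/\sqrt a\le113L\sqrt a$. ∎

### B.2. Proof of Lemma 6

We use three standard Gaussian estimates [14, 20]. Each fails with probability at most $2e^{-x}$.

- $\|A\|\le C\big(\sqrt{\operatorname{tr}\Lambda}+\|\Lambda\|^{1/2}(\sqrt d+\sqrt x)\big)$.
- A standard Gaussian $J'\times d$ matrix has least singular value at least $\sqrt{J'}-\sqrt d-\sqrt{2x}$.
- If $Y\succeq0$ has rank at most $r$ and $g$ is standard Gaussian, then $|g^TYg-\operatorname{tr}Y|\le2\|Y\|(\sqrt{rx}+x)$.

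We apply them a bounded number of times with $x=4\log N$. By (A.1), $d$ and $\dim\mathcal I$ exceed a large multiple of $\log N$.

In any orthonormal eigenbasis of $\Lambda$, the rows of $A$ are independent. The third block contains at least $J/2$ rows with covariance $K^2I$, and $\operatorname{tr}\Lambda\le4JK^2$. Hence $X$ lies between $\bar tI/C$ and $C\bar tI$. The same holds after deleting any rows of $A$ from the first block. Also, $\|A^Te\|^2$ lies between $\frac d2\|e\|^2_\Lambda$ and $2d\|e\|^2_\Lambda$. This proves (A.3).

Let $A_{\mathcal I}$ consist of the rows in an orthonormal basis of $\mathcal I$, and put $X_{\mathcal I}=X-A_{\mathcal I}^TA_{\mathcal I}$. The coordinates of $\Pi_{\mathcal I}y$ are

$$A_{\mathcal I}X^{-1}A^Te=(I+A_{\mathcal I}X_{\mathcal I}^{-1}A_{\mathcal I}^T)^{-1}A_{\mathcal I}X_{\mathcal I}^{-1}A^Te .$$

The matrix in parentheses has norm at most $C$. Since $e\perp\mathcal I$, the vector $X_{\mathcal I}^{-1}A^Te$ is independent of $A_{\mathcal I}$. Its squared norm is at least $d\|e\|_\Lambda^2/(C\bar t^{\,2})$. Multiplication by $A_{\mathcal I}$ scales this squared norm by at least $\frac12\tau_i\dim\mathcal I$, which proves (A.4).

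Finally, put $a=A^Tv$, $X_v=X-aa^T$, $b_v=A^T(e-vv^Te)$ and $h=a^TX_v^{-1}a$. The Sherman–Morrison formula gives

$$v^Ty=\frac{h\,v^Te+a^TX_v^{-1}b_v}{1+h}.$$

Since $h\mapsto h/(1+h)$ is 1-Lipschitz on $[0,\infty)$,

$$|v^T(y-\psi(\Lambda)e)|\le|h-\tau_i\operatorname{tr}X^{-1}|\,|v^Te|+|a^TX_v^{-1}b_v| .$$

Here $a\sim\mathcal N(0,\tau_iI)$ is independent of $(X_v,b_v)$, and $0\le\operatorname{tr}X_v^{-1}-\operatorname{tr}X^{-1}\le\|X_v^{-1}\|$. The third Gaussian estimate gives $\|b_v\|^2\le2d\|e\|_\Lambda^2$ and

$$|h-\tau_i\operatorname{tr}X^{-1}|\le\frac{C\tau_i\sqrt{d\log N}}{\bar t},\qquad|a^TX_v^{-1}b_v|\le\frac{C\sqrt{\tau_i\log N}\,\|b_v\|}{\bar t}.$$

Together with $\sqrt{\tau_i}\,|v^Te|\le\|e\|_\Lambda$, these prove (A.5). ∎

### B.3. Proof of Lemma 7

We attach a rational function to each vector the solver can produce. A small residual forces this function to be small at the nodes $\tau_i$. The noise in the steps limits its growth in the complex plane. Interpolation then bounds the residual from below.

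We may assume that the solver uses all its calls, and we treat its output as the query of one extra call. The number of calls is then $q\le2Jp/(C_1d)$, and (A.1) gives

$$q\log N\le8C_1^{-2}\dim E_i\qquad\text{for all }i. \tag{B.1}$$

**Step 1: the queries lie in a span.** Write $S=V\tilde S$, where $\tilde S$ is standard Gaussian and independent of $V$. For the $j$-th query $u_j$, put $e_j=V^Tu_j-u^\star$. The answer consists of $Vy_j$ and $\|e_j\|_\Lambda$, where $y_j$ is defined as in Lemma 6 with $A=\Gamma_0\tilde S$. Let $\psi_j$ be the corresponding rational function. A prime will denote the first block of a vector.

We reveal $V$ gradually. Suppose it has been revealed on a subspace $\mathcal U\subset\mathbb R^J$, initially $\{0\}$. Given the history, its restriction to $\mathcal U^\perp$ is a uniformly random isometry onto $(V\mathcal U)^\perp$.

Choose a unit vector $x\perp V\mathcal U$ in $\mathbb R^J$ with $u_j'\in V\mathcal U+\mathbb Rx$. Then $V^Tx$ is uniform on the unit sphere of $\mathcal U^\perp$. We generate it as the normalized projection onto $\mathcal U^\perp$ of a fresh standard Gaussian $\xi_j\in\mathbb R^J$, and add $\xi_j$ to $\mathcal U$. This determines $e_j$. We then draw $A$, add $y_j'$ to $\mathcal U$, and reveal $Vy_j'$. Both operations preserve the conditional uniformity. Consequently,

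$$e_j'\in-u^\star+\operatorname{span}(\xi_1,y_1',\dots,y_{j-1}',\xi_j). \tag{B.2}$$

We call $u^\star,\xi_1,y_1',\xi_2,\dots$ the *generators*. Let $\mathcal V$ be the span of those produced so far.

**Step 2: the noise stays away from the solution.** Put $\rho_j=y_j'-\psi_j(\Lambda)e_j'$. Let $\mathcal N_i$ be the span of the vectors $\Pi_i\xi_j$ and $\Pi_i\rho_j$ produced so far. By induction, $\Pi_i\mathcal V\subset\mathcal N_i+\mathbb R\Pi_iu^\star$.

Let $\mathcal I_i$ be the orthogonal complement of $\mathcal N_i+\mathbb R\Pi_iu^\star$ in $E_i$. By (B.1), $\dim\mathcal I_i\ge\frac12\dim E_i$. Let $v_i$ be the unit vector along the component of $\Pi_iu^\star$ orthogonal to $\mathcal N_i$, or any unit vector of $E_i$ if that component vanishes.

Before each sketch is drawn, apply Lemma 6 conditionally to every pair $(v_i,\mathcal I_i)$. Each fresh $\xi_j$ also satisfies

$$(v_i^T\xi_j)^2\le C\log N,\qquad\|\Pi_{\mathcal I_i}\xi_j\|^2\ge\tfrac14\dim E_i$$

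with conditional probability at least $1-N^{-3}$. Let $\mathcal E$ be the event that all these estimates hold. Since $q(p+1)\le N$, we have $\mathbb P(\mathcal E)\ge7/8$.

On $\mathcal E$ the generators are linearly independent. Indeed, independence of the earlier ones and (B.2) imply $e_j\ne0$. Each new generator therefore has a nonzero component in $\mathcal I_0$.

Let $r$ be $\xi_j$ or $\rho_j$, and note that $\Pi_{\mathcal I_i}\rho_j=\Pi_{\mathcal I_i}y_j$. Adding $\Pi_ir$ to $\mathcal N_i$ multiplies $\operatorname{dist}^2(\Pi_iu^\star,\mathcal N_i)$ by

$$1-\frac{(v_i^Tr)^2}{(v_i^Tr)^2+\|\Pi_{\mathcal I_i}r\|^2}\ge1-\frac{C\log N}{\dim E_i}.$$

By (B.1), on $\mathcal E$ we always have $\operatorname{dist}(\Pi_iu^\star,\mathcal N_i)\ge\frac12\|\Pi_iu^\star\|$.

Define a linear map $v\mapsto\varphi_v$ from $\mathcal V$ to real rational functions by

$$\varphi_{u^\star}=1,\qquad\varphi_{\xi_j}=0,\qquad\varphi_{y_j'}=\psi_j\varphi_{e_j'} .$$

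By induction, $\Pi_iv-\varphi_v(\tau_i)\Pi_iu^\star\in\mathcal N_i$. Therefore

$$\|v\|_\Lambda^2\ge\frac1{4\Theta}\sum_i|\ell_i|\,\varphi_v(\tau_i)^2\qquad(v\in\mathcal V). \tag{B.3}$$

Since $\psi_j(0)=0$, (B.2) also gives $\varphi_{e_j'}(0)=-1$.

**Step 3: the functions grow slowly.** By (A.3), $\operatorname{tr}X^{-1}\le Cd/\bar t\le Cd/(JK^2)$. As $J\ge C_1d$, each $\psi_j$ is analytic on $|\zeta|\le6K^2$ and satisfies $|\psi_j|\le CK^2d/\bar t$ there.

Fix $\zeta$ with $|\zeta|=6K^2$. For a $\Lambda$-orthonormal basis $\{o\}$ of $\mathcal V$, put

$$\mathcal A(\zeta)^2=\sum_o|\varphi_o(\zeta)|^2,\qquad w=\sum_o\varphi_o(\zeta)\,o .$$

Then $\varphi_v(\zeta)=w^T\Lambda v$ and $|\varphi_v(\zeta)|\le\mathcal A\|v\|_\Lambda$ for $v\in\mathcal V$. Initially $\mathcal A=1$. By Gram–Schmidt, a new generator $r$ increases $\mathcal A^2$ by

$$\frac{|\varphi_r(\zeta)-w^T\Lambda r|^2}{\operatorname{dist}_\Lambda(r,\mathcal V)^2}\le\frac{|\varphi_r(\zeta)-w^T\Lambda r|^2}{K^2\|\Pi_{\mathcal I_0}r\|^2}. \tag{B.4}$$

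Suppose $r=y_j'$, and let $Z=\|A^T\Lambda w\|^2/(dK^4\mathcal A^2)$. The vector $w$ is determined before $A$ is drawn, so $Z$ has conditional mean at most 1. Using $w^T\Lambda r=(A^T\Lambda w)^TX^{-1}A^Te_j$ and (A.3), we obtain

$$|\varphi_r(\zeta)|+|w^T\Lambda r|\le C(1+\sqrt Z)\,K^2d\,\mathcal A\,\|e_j\|_\Lambda/\bar t .$$

By (A.4), the last denominator in (B.4) is at least $K^4Jd\|e_j\|_\Lambda^2/(C\bar t^{\,2})$. The increase is therefore at most $C(1+Z)(d/J)\mathcal A^2$.

If $r=\xi_j$, the same bound holds with $Z=|w^T\Lambda\xi_j|^2/(K^2\mathcal A^2)$, which again has conditional mean at most 1.

Set $Z=0$ once an earlier estimate defining $\mathcal E$ has failed. On $\mathcal E$, the final value of $\mathcal A$ satisfies

$$\log\mathcal A(\zeta)\le\frac{Cd}{J}\sum(1+Z),$$

where the sum has $2q$ terms and expectation at most $4q$. Average over the circle and apply Markov's inequality. With probability at least $3/4$, the event $\mathcal E$ holds and

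$$\frac1{2\pi}\int_0^{2\pi}\log\mathcal A(6K^2e^{\mathrm i\theta})\,d\theta\le\frac{Cqd}{J}\le\frac{p\log2}{3}. \tag{B.5}$$

**Step 4: interpolation.** Work on this event. The final residual norm is $\|e_q\|_\Lambda$, and we may assume that it is at most 1. Put $\varphi=\varphi_{e_q'}$. Then $\log^+|\varphi|\le\log\mathcal A$ on $|\zeta|=6K^2$.

The function $\log^+|\varphi|$ is subharmonic, and the Poisson kernel at half the radius is at most 3. Thus (B.5) gives $|\varphi|\le2^p$ on $|\zeta|=3K^2$. Hermite's interpolation formula yields

$$\Big|\varphi(0)-\sum_i\ell_i\varphi(\tau_i)\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=3K^2}\frac{\varphi(\zeta)}{\zeta}\prod_{i=0}^p\frac{-\tau_i}{\zeta-\tau_i}\,d\zeta\Big|\le2^p\,2^{-p-1}=\frac12 .$$

Since $\varphi(0)=-1$, the Cauchy–Schwarz inequality and (B.3) give

$$\frac12\le\sum_i|\ell_i|\,|\varphi(\tau_i)|\le2\Theta\|e_q\|_\Lambda .$$

The lemma follows from (A.2). ∎

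### B.4. Proof of Lemma 8

In this proof, $C$ may depend on the constants in Assumption 2. That assumption bounds $H_k$, $\Gamma_k$ and $\Gamma_k^{-1}$ uniformly [11, Lemma 6].

Drop the index $k$, and put $F=\nabla\mathcal L$ and $\Omega=\operatorname{diag}(\eta_2I_n,\eta_1I_m)$. Then $\nabla\mathcal L_\eta=F+\nabla^2\mathcal L\,\Omega F$. For the exact direction $u^\star=(\Delta x,\Delta\lambda)$,

$$\nabla\mathcal L_\eta^Tu^\star=-\Delta x^TB\Delta x+2c^T\Delta\lambda-\eta_2\|\nabla_x\mathcal L\|^2-\eta_1\|c\|^2+\eta_2\nabla_x\mathcal L^T(H-B)\Delta x .$$

Splitting $\Delta x$ along $\ker G$ and its complement gives $\Delta x^TB\Delta x\ge\frac{\xi_0}2\|\Delta x\|^2-C\|c\|^2$. Also $\|\Delta\lambda\|\le C\|F\|$. By Young's inequality,

$$\nabla\mathcal L_\eta^Tu^\star\le-\frac{3\eta_2}4\|\nabla_x\mathcal L\|^2-\Big(\eta_1-C-\frac C{\eta_2}\Big)\|c\|^2-\Big(\frac{\xi_0}2-C\eta_2\Big)\|\Delta x\|^2 .$$

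Replacing $u^\star$ by a direction that satisfies (2.6) adds at most $C(1+\eta_1+\eta_2)\delta\|F\|^2$. So (2.7) holds once $\eta_2$, $1/(\eta_1\eta_2)$ and $\delta\eta_1/\eta_2$ are below a fixed threshold. Each update (2.8) halves all three, which bounds the number of updates.

The finitely many possible functions $\mathcal L_\eta$ have Lipschitz gradients on a bounded convex set containing all trial points. By (2.7) and $\|u\|\le C\|F\|$, the stepsizes are bounded below. Each iteration thus decreases the current merit function by a fixed multiple of $\|F\|^2$. These merit functions are bounded on the compact set. Summing over the finitely many stretches with constant $\eta$ completes the proof. ∎

### B.5. Proof of Theorem 1

Consider one epoch, conditionally on its starting point. Put $e_j=u_j-u^\star$ and $\xi_j=(M_j-\bar M)e_j$. The $\xi_j$ are square-integrable martingale differences, and (2.3) gives

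$$\mathbb E\,\xi_j^T\bar M^{-1/2}\xi_j\le\nu\,\mathbb E\|e_j\|_{\bar M}^2. \tag{B.6}$$

Fix a vector of an orthonormal eigenbasis of $\bar M$, with eigenvalue $\tau$, and mark components along it with a hat. Since $\mu\le\tau\le\nu^2$, the number $a=\gamma\tau$ lies in $[4^{-L},1/8]$. In formal generating functions, (2.5) reads

$$(1-\zeta)\hat e(\zeta)=\hat e_0-\gamma R(\zeta)\big(\tau\hat e(\zeta)+\hat\xi(\zeta)\big).$$

Equivalently,

$$\hat e(\zeta)=\frac{\hat e_0}{D(\zeta)}-\frac1\tau\,\frac{aR(\zeta)}{D(\zeta)}\,\hat\xi(\zeta).$$

Martingale differences are centered and orthogonal, so Lemma 5 yields

$$\sum_{j<T}\tau\,\mathbb E\hat e_j^2\le7\cdot2^L\tau\hat e_0^2+113L\sqrt\gamma\sum_{j<T}\tau^{-1/2}\,\mathbb E\hat\xi_j^2 .$$

Sum over the eigenbasis, and use (B.6) together with $113L\sqrt\gamma\,\nu=1/2$. We obtain

$$\sum_{j<T}\mathbb E\|e_j\|_{\bar M}^2\le14\cdot2^L\|e_0\|_{\bar M}^2=\frac T4\|e_0\|_{\bar M}^2 .$$

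By convexity, the averaged iterate has expected squared error at most $\frac14\|e_0\|^2_{\bar M}$. Iterating proves the first claim. The bound (3.1) follows because the condition number of $\bar M$ is at most $\chi^2$. ∎

### B.6. Proof of Theorem 2

Take $C_0=36C_1$. Let $j_*$ attain the maximum in $Q$, and put

$$K=K_{j_*},\qquad J=\lfloor j_*/2\rfloor,\qquad p=\lfloor K\log(1/\epsilon)/6\rfloor .$$

From $j_*K\ge NK_N\ge2N$ we get $K\ge2$ and $N\le2JK^2$. Moreover,

$$J\ge j_*/3\ge C_1d,\qquad p\ge\frac{K\log(1/\epsilon)}{12},\qquad Q\le\frac{Jp}{C_1d},\qquad\frac14e^{-3p/K}\ge\frac{\sqrt\epsilon}4\ge\epsilon .$$

In both cases of the theorem, $J\ge2p$. Give $E_1,\dots,E_p$ dimension $\lfloor J/(2p)\rfloor$, and give the remainder to $E_0$. At most $j_*$ singular values of $\Gamma_V$ exceed 1, and none exceeds $K\le s_{j_*}$. All these systems therefore belong to $\mathcal C(s)$.

**(a)** The definition of $K_j$ gives $d\ge C_1p^2\log N$, so Lemma 7 applies. Its conclusion holds on average over $V$, and hence for some fixed $V$.

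**(b)** We use the system $\Gamma_0u=b$ and compare it with a wider one. Take the direct sum of $k$ copies of $\Gamma_0$, with right-hand side $(b,0,\dots,0)$. Run the same recurrence with $S_i\in\mathbb R^{kN\times k}$ and with $S_iS_i^T/k$ in place of $S_iS_i^T$. The residuals satisfy

$$r_j=r_0+\sum_{i<j}h_{ji}\Gamma^2(r_i+\xi_i),\qquad\xi_i=(S_iS_i^T/k-I)r_i .$$

The $\xi_i$ are martingale differences with conditional covariance $(\|r_i\|^2I+r_ir_i^T)/k$, and $\Gamma^2$ is diagonal. Let $Y_{j,a}$ be the second moment of coordinate $a$ of $r_j$, summed over the $k$ copies. Then

$$Y_{j,a}=P_{j,a}+\sum_{i<j}P_{j,i,a}\Big(\sum_{a'=1}^NY_{i,a'}+\frac{Y_{i,a}}k\Big),$$

with nonnegative coefficients $P$ that do not depend on $k$. By induction, $\mathbb E\|r_j\|^2$ is nonincreasing in $k$.

For large $k$, the parameters $(kN,kJ,k)$ satisfy (A.1) in place of $(N,J,d)$. After reordering coordinates, the direct sum is one of the systems of Appendix A. The law of the recurrence's residual norm does not depend on $V$.

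The widened recurrence is the almost sure limit, as $t\to\infty$, of sketching solvers that use $(t/k)g(u)$. Lemma 7 applies to each of them, and its closed inequality passes to the limit. So the final residual has second moment at least $\frac34\epsilon^2$ for large $k$, and hence also for $k=1$. ∎

### B.7. Proof of Theorem 3

By Lemma 8, $\delta\ge\delta_{\min}>0$, and the condition numbers of the $\Gamma_k$ are at most some $\bar\kappa$. Put $\theta_k=\delta_{\min}\wedge\|\nabla\mathcal L_k\|$. No further epoch is run once the relative residual is at most $\theta_k$. By (3.1), the number $I_k$ of epochs in iteration $k$ satisfies

$$\mathbb P(I_k>i\mid\text{past})\le4^{-i}(\bar\chi\bar\kappa/\theta_k)^2. \tag{B.7}$$

Thus $I_k$ is finite almost surely, and its conditional mean is at most $\log_2(\bar\chi\bar\kappa/\theta_k)+3$. By Lemma 8, $\nabla\mathcal L_k\to0$, and at most $O(\epsilon^{-2})$ iterations have $\|\nabla\mathcal L_k\|>\epsilon$. Multiplying by the epoch length gives the bound on $\mathbb EW(\epsilon)$.

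Now suppose that $B_k=H_k$ for large $k$. We may assume that the method never stops, since otherwise $W$ is bounded. With $F=\nabla\mathcal L_k$, condition (2.6) gives $\Gamma_ku=-F+O(\|F\|^2)$. Hence $\nabla\mathcal L(z_k+u)=O(\|F\|^2)$. With $\Omega$ as in B.4, Taylor expansion gives

$$\begin{aligned}
\mathcal L_\eta(z_k+u)-\mathcal L_\eta(z_k)&=\tfrac12F^Tu-\tfrac12F^T\Omega F+O(\|F\|^3)\\
&=\tfrac12\nabla\mathcal L_\eta(z_k)^Tu+O(\|F\|^3).
\end{aligned}$$

By (2.7) and $\beta<1/2$, the unit step is eventually accepted, and convergence is quadratic.

Put $a_k=\log_2(1/\|\nabla\mathcal L_k\|)$. Eventually $a_{k+1}\ge\frac32a_k$. By (B.7) and the Borel–Cantelli lemma, almost surely for large $k$,

$$I_k\le a_k+\log_2(\bar\chi\bar\kappa)+k+1\le2a_k .$$

Apart from finitely many initial terms, the $a_k$ that are below $\log_2(1/\epsilon)$ sum to at most $3\log_2(1/\epsilon)$. Each epoch has length at most $C\chi_k\log2\chi_k$, which proves the last claim. ∎

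### B.8. Proof of Proposition 4

In (a) and (b) we have $\bar M=\Gamma^2$. The matrix $\mathbb E[M|\Gamma|^{-1}M]$ equals $\Gamma(\|\Gamma\|_*I+2|\Gamma|)\Gamma$ in (a), and $\Gamma\operatorname{diag}(|\Gamma|_{ii}/\pi_i)\Gamma$ in (b). Both claims follow.

For (c), work in an eigenbasis of $\Gamma$. The rows of $\Gamma S$ are $\sigma_ig_i^T$, with independent standard Gaussian $g_i\in\mathbb R^d$. By sign symmetry, $\bar M$ and $\mathbb E[M\bar M^{-1/2}M]$ are diagonal. Put

$$q_i=1\wedge\frac{\sigma_i^2}{4\bar s^2},\qquad X_i=tI+\sum_{j\ne i}\sigma_j^2g_jg_j^T,\qquad h_i=\sigma_i^2g_i^TX_i^{-1}g_i .$$

Then $M_{ii}=h_i/(1+h_i)\le1\wedge(\sigma_i^2\|g_i\|^2/t)$. It follows that $\mathbb EM_{ii}\le q_i$ and $\mathbb EM_{ii}^2\le3q_i^2$.

We next bound $\bar M_{ii}$ from below. Since $\sigma_{d/2}\le4\bar s$, we have $\sum_{j>d/2}\sigma_j^2\le t$. Let $w$ be the projection of $g_i$ onto the orthogonal complement of $\{g_j:j\le d/2,\ j\ne i\}$. Its squared norm is chi-square with at least $d/2$ degrees of freedom, so $\|w\|^2\ge d/4$ with probability at least $1/2$.

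By Cauchy–Schwarz, $h_i\ge\sigma_i^2\|w\|^4/(w^TX_iw)$. The mean of $w^TX_iw$ over the remaining $g_j$ is at most $2t\|w\|^2$. Jensen's inequality now gives

$$\bar M_{ii}\ge\mathbb E\frac{\sigma_i^2\|w\|^2}{\sigma_i^2\|w\|^2+2t}\ge\frac12\cdot\frac{\sigma_i^2}{\sigma_i^2+32\bar s^2}\ge\frac{q_i}{18}.$$

As $2\bar s\ge\sigma_N$, this proves the stated value of $\mu$.

For $j\ne i$, the Sherman–Morrison formula gives $M_{ij}=\sigma_i\sigma_jg_i^TX_j^{-1}g_j/(1+h_j)$. Hence

$$\mathbb EM_{ij}^2\le\frac{\sigma_j^2}{t}\,\mathbb E[\sigma_i^2g_i^TX_j^{-1}g_i]\le\frac{\sigma_j^2}{t}\,q_i .$$

When $q_j<1$, the right side equals $q_iq_j/d$. For the indices with $q_j=1$, we use $\sum_jM_{ij}^2\le M_{ii}$ instead. Since $\sum_j\sqrt{q_j}\le d/4+d/2$,

$$\sum_jq_j^{-1/2}\,\mathbb EM_{ij}^2\le q_i+3q_i+\frac{q_i}d\sum_j\sqrt{q_j}\le5q_i .$$

Thus (2.3) holds with any $\nu\ge5\cdot18^{3/2}$, and in particular with $\nu=400$. ∎

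## Appendix C. Algorithms

**Algorithm 1: One epoch of sketching with multiscale momentum**

Input: a system $\Gamma u=b$, a point $u_0$, and $\mu,\nu$ satisfying (2.3).

1. Compute $L$, $\gamma$ and $T$ as in (2.4), and set all momenta to zero.
2. For $j=0,\dots,T-1$, draw a sketch, compute $g(u_j)$ by (2.2), and update by (2.5).
3. Return $T^{-1}\sum_{j<T}u_j$.

**Algorithm 2: Inexact SQP with multiscale momentum**

Input: $z_0$; $\eta_1,\eta_2>0$; $\delta\in(0,1)$; $\beta\in(0,1/2)$.

For $k=0,1,\dots$:

1. Stop if $\nabla\mathcal L_k=0$. Otherwise choose $B_k$ and set $u=0$.
2. While (2.6) fails, replace $u$ by the output of Algorithm 1 for (2.1), started at $u$.
3. If (2.7) fails, apply (2.8) and return to step 2.
4. Choose $\alpha_k$ by (2.9) and set $z_{k+1}=z_k+\alpha_ku$.
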